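# The Price of Social Sampling in Distributed Optimization: Sharp Regret Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—In social sampling, each node's iterate is a probability vector, and its neighbors see only a sample drawn from it. The iterate is thus both the node's decision and its only channel. We determine how much cumulative suboptimality (regret) this forces on $n$ nodes that minimize a strongly convex average of private objectives. If the optimum is interior to the simplex, the optimal regret on the complete graph is $\frac12\sum_\ell\min\{nc,(n-1)\lambda_\ell\}\log T$ to leading order. Here the $\lambda_\ell$ are the curvatures of the objective in the Fisher metric, and $c$ is the least suboptimality per nat of divergence from the optimum. The formula is correct within a factor of two on every connected graph. If the optimum lies on a proper face, with strict complementarity, the regret drops to order $\log\log T$. We find that constant too, when the private terms are linear and some node is adjacent to all others.**

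## I. Introduction

People who influence one another rarely disclose their beliefs in full. They voice one opinion at a time. The *social sampling* protocol of Sarwate and Javidi [2] models this by having each agent broadcast a random draw from its current estimate of a distribution. Ghassemi and Sarwate [1] proposed to carry the idea over to optimization by reading the primal iterate as the distribution. The primal averaging methods that they analyze, however, transmit exact real values of uniformly chosen coordinates, and their proof bounds the cumulative suboptimality by $O(\log^2T)$. We take the proposal literally. If samples from the iterates are all that is ever observed, how much suboptimality must the network accumulate?

Earlier work on such channels studies particular recursions. Social sampling learns a histogram with mean squared error $O(1/t)$ [2], and its limiting behavior is studied in [3]. Gradient descent with randomly quantized iterates attains rates approaching $t^{-1/2}$ [4], and primal-dual methods with noisy links are asymptotically normal [5]. Linear convergence is possible if nodes may quantize auxiliary variables [6], but then the message is no longer tied to the decision. The same is true in communication complexity [7]. Signalling through actions appears in multiplayer bandits [8], and Vives [9] showed that a cooperative team should react to private information more strongly than myopic agents do. To our knowledge, the optimal regret over all algorithms has not been determined for social sampling.

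We first treat an optimum in the interior of the simplex in $\mathbb R^d$. On the complete graph the optimal regret is $C(f)\log T$ to leading order, where

$$C(f)=\frac12\sum_{\ell=1}^{d-1}\min\{nc,\,(n-1)\lambda_\ell\}.\tag{1}$$

The two terms correspond to two behaviors. In a direction of low curvature, a node should *exaggerate*: it deviates from the public estimate by $n$ times what its private information justifies. Information about the other directions should be *coded* into excursions toward the point of the simplex that is cheapest per nat. No algorithm does better on any graph. On every connected graph $2C(f)$ is attainable, so the spectral gap has essentially no effect on the leading term.

We then treat an optimum on a face of dimension $r$. An opinion outside the face is never voiced by accident, so the time at which it is voiced can carry a long message. The regret becomes $\Theta(\log\log T)$, below the $\log T$ that a $1/t$ rate gives. The sharp constant is $n\Delta/\log(1+2/r)$ in the cases stated in Theorem 2, where $\Delta$ is the smallest Lagrange multiplier of an unused opinion.

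Several of our tools are classical. The block code is Verdú's scheme for capacity per unit cost [10], with a confirmation flag as in Yamamoto and Itoh [11]. The exaggeration step uses the recursion of Schalkwijk and Kailath [12]. The count of $\frac12\log T$ nats per parameter follows Rissanen [13]. The main new step is Lemma 2, which compares regret with a weighted sum of divergences and shows that these tools can be combined optimally.

## II. Preliminaries

### A. Notation

Superscripts index nodes, except that $e^j$ is a standard basis vector. A bar denotes the average over the $n\ge2$ nodes. The probability simplex is $\mathcal S\subset\mathbb R^d$, and $w(j)$ is the $j$-th entry of $w$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $D_f(w,a)=f(w)-f(a)-\nabla f(a)^\top(w-a)$. Constants in $O(\cdot)$ may depend on $f,n,d$ and a slack $\varepsilon\in(0,1]$. Any other dependence is shown by a subscript.

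### B. Optimization

Let $f$ be continuous and $\sigma$-strongly convex on $\mathcal S$, and $C^3$ on an open set containing its minimizer $w^*$. Let $A$ be the support of $w^*$, and assume $r=|A|-1\ge1$. On the space

$$V=\Big\{v:\ \sum_jv(j)=0,\ \ v(j)=0\text{ for }j\notin A\Big\}$$

we use the Fisher and Hessian inner products

$$\langle u,v\rangle_*=\sum_{j\in A}\frac{u(j)v(j)}{w^*(j)},\qquad \langle u,v\rangle_H=u^\top\nabla^2f(w^*)v .$$

Fix a basis of $V$ that is orthonormal for the first and diagonalizes the second, with eigenvalues $0<\lambda_1\le\dots\le\lambda_r$. We write $u[\ell]$ for coordinates in this basis and $P_\ell$ for the projection onto its first $\ell$ vectors, with $P_0=0$.

**Definition 1.** *The optimum is interior if $A=[d]$. In this case the cost per nat is*

$$c=\inf_{w\in\mathcal S\setminus\{w^*\}}\frac{f(w)-f(w^*)}{\mathrm{KL}(w\|w^*)}.$$

Strong convexity and $\mathrm{KL}(w\|w^*)\le\|w-w^*\|_*^2$ give $c>0$. Letting $w\to w^*$ along the first basis vector gives $c\le\lambda_1$.

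**Definition 2.** *The optimum is strictly on the boundary if $A\ne[d]$ and*

$$\Delta=\min_{j\notin A}\partial_jf(w^*)-\partial_{j_0}f(w^*)>0,$$

*where $j_0\in A$ is arbitrary. We let $j^*$ attain the minimum.*

We assume throughout that one of the two definitions applies.

### C. Network Model

The nodes form a known connected undirected graph. At time $t$, node $i$ *plays* an iterate $w_t^i\in\mathcal S$. Samples $Y_t^i\sim w_t^i$ are then drawn independently, and $Y_t^i$ is seen by $i$ and its neighbors. Nothing else is transmitted.

An algorithm chooses $w_t^i$ as any measurable function of node $i$'s objective, the samples it has seen, and a shared random seed. If $f_D$ is the average of the local objectives and $w_D$ is its minimizer on $\mathcal S$, the regret is

$$R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^n\mathrm{gap}(w_t^i),\qquad \mathrm{gap}(w)=f_D(w)-f_D(w_D).$$

By convexity, $R_T/T$ also bounds the total expected error of the time averages used in [1].

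Let $\gamma\le n-1$ be the size of a smallest connected dominating set. Stars and complete graphs have $\gamma=1$.

## III. Problem Setups and Algorithms

### A. The local problem

As in local minimax estimation, we attach a constant to $f$ by studying its small perturbations. Let $f_D=f+\bar h$, where $f$ is public and $h^i$ is known only to node $i$. Section IV-C removes the need for a public $f$.

The class $\mathcal H_\eta$ allows all $h^i\in C^3(\mathbb R^d)$ whose derivatives of orders one to three have norm at most $\eta$ on $\mathcal S$. Its subclass $\mathcal L_\eta$ allows only linear $h^i$. For $\mathcal C\in\{\mathcal L,\mathcal H\}$ put

$$\underline R(\mathcal C)=\lim_{\eta\downarrow0}\ \liminf_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\mathcal C_\eta}\ \frac{R_T}{a_T},$$

and define $\overline R(\mathcal C)$ with $\limsup$. Here $a_T=\log T$ in the interior case and $a_T=\log\log T$ in the boundary case.

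We record some facts that hold for small $\eta$. Adding to $f$ a function with gradient and Hessian $O(\eta)$ moves the minimizer by $O(\eta)$, by strong convexity. The optimality conditions, with $\Delta>0$ in the boundary case, then show that its support is still $A$. For $x\in V$ let

$$W(x)=\operatorname*{argmin}_{w\in\mathcal S}\{f(w)-\langle x,w\rangle_H\}.$$

The implicit function theorem on the face $A$ gives, for $x,x'$ of norm $O(\eta)$,

$$W(x)-W(x')=x-x'+O(\eta\|x-x'\|).\tag{2}$$

Define $x^i(w)\in V$ by $\langle x^i(w),v\rangle_H=-\nabla h^i(w)^\top v$ for all $v\in V$. This map has size $O(\eta)$ and is $O(\eta)$-Lipschitz. Stationarity on the face gives $w_D=W(\bar x(w_D))$.

### B. Successive refinement

Our algorithms run in stages and do not use $T$. Node $i$ stores $m^i\in V$, and every node knows $\bar m$. Put

$$q=W(\bar m),\qquad u^i=x^i(q)-m^i .$$

A stage at scale $\delta$ starts with $\|u^i\|_*\le\delta$ for all $i$. Initially $m^i=0$, and $\delta$ is a suitable constant multiple of $\eta$. Since $\bar x(w_D)-\bar m=\bar u+O(\eta\|w_D-q\|)$, equation (2) gives

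$$w_D=q+\bar u+O(\eta\delta).\tag{3}$$

In particular $\mathrm{gap}(q)=O(\delta^2)$.

Given a target $\delta'<\delta$, let $\Gamma$ be the grid $(\delta'/\sqrt r)\mathbb Z^r$ in our basis. The stage produces vectors $\hat u^i$ with $\|u^i-\hat u^i\|_*\le\delta'/2$, makes their average public, and adds $\hat u^i$ to $m^i$. This moves $q$ by $O(\delta)$ and $x^i(q)$ by $O(\eta\delta)$. Hence the next stage may start at scale $\delta'$ if $\delta'=\delta/K$ and $\eta K$ is small. For linear $h^i$ the map $x^i$ is constant, and any $\delta'$ is allowed.

In a *tree stage*, $\hat u^i$ is $u^i$ rounded to $\Gamma$. Partial sums travel up a spanning tree rooted in a smallest connected dominating set, and the nodes of that set relay the total to everyone. This takes $n-1+\gamma$ messages, sent one at a time, each with $O((\delta/\delta')^r)$ possible values.

### C. Sending a message

A node can send one noiseless bit at regret $O(1)$ by playing $e^1$ or $e^2$. The following codes send one of $M\ge2$ messages more cheaply. Both are error-free and have a fixed duration.

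*Block code (interior case).* Choose an interior point $w^\circ\neq w^*$ with

$$\kappa:=\frac{f(w^\circ)-f(w^*)}{c+\varepsilon}<\mathrm{KL}(w^\circ\|w^*).$$

Use $M$ blocks of $b=\lceil\kappa^{-1}\log M\rceil$ rounds. The sender plays $w^\circ$ in the block indexed by its message. Its neighbors pick the block with the largest score $\sum\log(w^\circ(Y)/w^*(Y))$, breaking ties by index. The sender sees the same samples, and reports with one noiseless bit whether they are right. If not, it spells out the message in $\lceil\log_2M\rceil$ reserved rounds. All other iterates equal $w^*$.

*Pulse code (boundary case, scale $\delta$).* Use $M$ blocks of $b=\lceil\delta^{-\varepsilon/2}\rceil$ rounds, and let $\alpha=\delta^{\varepsilon/4}$. In the block indexed by its message, the sender plays $(1-\alpha)q+\alpha e^{j^*}$ until $j^*$ is drawn. If this has not happened before the block's last round, it plays $e^{j^*}$ in that round. All other iterates equal $q$. Since $q(j^*)=0$, the neighbors identify the block.

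### D. Exaggeration on the complete graph

In the interior case, let $s$ be the number of indices $\ell$ with $(n-1)\lambda_\ell<nc$. Algorithm 1 codes the last $r-s$ coordinates of $u^i$ and conveys the first $s$ by exaggeration. By (3), node $i$'s private information justifies adding $P_s(u^i-\hat u^i_\tau)/n$ to the public estimate $p_\tau$. The node adds $n$ times as much.

---

**Algorithm 1** One stage on the complete graph

**Require:** scale $\delta$ and an integer $K\geq 2$. Set $\delta'=\delta/K$ and $N=\lceil\delta^{-2}\rceil$.

1. *Code.* Each node in turn rounds $u^i-P_su^i$ to $\Gamma$ and sends the result, $\hat u_N^i$, with the block code. If $s=r$, nothing is sent.
2. *Exaggerate.* **For** $\tau=N,\dots,K^2N-1$:
   - set $p_\tau=q+\frac1n\sum_k\hat u^k_\tau$;
   - node $i$ plays $p_\tau+P_s(u^i-\hat u_\tau^i)$, producing the sample $Y^i$;
   - everyone sets $\hat u^i_{\tau+1}=\hat u^i_\tau+P_s(e^{Y^i}-p_\tau)/(\tau+1)$ for all $i$;
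   - exit the loop if $\max_i\|\hat u^i_{\tau+1}\|_*>\sqrt\delta$.
3. *Correct.* Let $\hat u^i_{\tau^*}$ be the last estimate computed. Each node in turn rounds $P_s(u^i-\hat u^i_{\tau^*})$ to $\Gamma$ and sends the integer coordinates in signed unary, using noiseless bits.

**Return** $\hat u^i$, the sum of $\hat u^i_{\tau^*}$ and this correction.

---

## IV. Convergence Analysis

Both lower bounds average over the same prior on $\mathcal L_\eta$. We take $h^i(w)=-\langle x^i,w\rangle_H$, with all coordinates $x^i[\ell]$ independent and uniform on $[-\rho,\rho]$, where $\rho$ is a small constant multiple of $\eta$. Then $w_D=W(\bar x)$. We write $R$ for the prior average of $R_T$, and $\mathcal F_t$ for the $\sigma$-algebra generated by the seed and all samples drawn before time $t$.

### A. Interior optimum

**Theorem 1.** *Suppose the optimum is interior, and let $C(f)$ be given by (1). On the complete graph,*

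$$\underline R(\mathcal L)=\overline R(\mathcal H)=C(f).$$

*On every connected graph,*

$$C(f)\le\underline R(\mathcal L)\le\overline R(\mathcal H)\le\frac{(n-1+\gamma)rc}{2}\le\Big(1+\frac{\gamma}{n-1}\Big)C(f).$$

In particular, any guarantee $\sum_i\mathbb E\,\mathrm{gap}(w^i_t)\le a/t$ that holds throughout $\mathcal L_\eta$ must have $a\ge C(f)$.

The lower bound needs two lemmas. Under the prior, put $m_t^i=\mathbb E[x^i|\mathcal F_t]$, $u_t^i=x^i-m_t^i$ and $q_t=W(\bar m_t)$. Define

$$\Phi(w,q,u)=D_f\Big(w,q+\frac un\Big)+\frac{n-1}{2n^2}\|u\|_H^2 .$$

The second term is the loss that a node's undisclosed information causes the other nodes.

**Lemma 1.** *For every algorithm and every $t$,*

$$\sum_i\mathbb E\,\mathrm{gap}(w_t^i)=(1+O(\eta))\sum_i\mathbb E\,\Phi(w_t^i,q_t,u_t^i).$$

*Proof:* Given the seed, the likelihood of the past samples is $\prod_i\prod_{\tau<t}w_\tau^i(Y_\tau^i)$. For fixed samples, the $i$-th factor depends only on $x^i$. Hence $x^1,\dots,x^n$ are independent given $\mathcal F_t$.

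Drop the index $t$, and put $a^i=q+u^i/n$ and $z^i=w^i-a^i$. As $w_D$ is interior, $\mathrm{gap}(w)=D_f(w,w_D)$. The three-point identity gives

$$\mathrm{gap}(w^i)=D_f(w^i,a^i)+D_f(a^i,w_D)+(\nabla f(a^i)-\nabla f(w_D))^\top z^i .$$

Let $b^i=\frac1n\sum_{k\ne i}u^k$. By (2), $w_D-a^i=b^i+O(\eta\sum_k\|u^k\|)$. The Hessian between these points is $\nabla^2f(w^*)+O(\eta)$, so

$$\mathrm{gap}(w^i)=D_f(w^i,a^i)+\tfrac12\|b^i\|_H^2-\langle b^i,z^i\rangle_H+O(\eta)\Big(\|z^i\|^2+\sum_k\|u^k\|^2\Big).$$

Given $\mathcal F_t$, the $u^k$ are independent and centered, and $z^i$ is a function of $x^i$. Thus $\mathbb E\langle b^i,z^i\rangle_H=0$ and $\mathbb E\|b^i\|_H^2=n^{-2}\sum_{k\ne i}\mathbb E\|u^k\|_H^2$. Now sum over $i$. The error term is absorbed because strong convexity gives $\|z^i\|^2+\|u^i\|^2=O(\Phi(w^i,q,u^i))$. ■

Let $\mu_\ell=\min\{c,(1-1/n)\lambda_\ell\}$, $\mu_0=0$ and $\nu_\ell=\mu_\ell-\mu_{\ell-1}\ge0$.

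**Lemma 2.** *If $\|q-w^*\|+\|u\|=O(\eta)$, then for all $w\in\mathcal S$,*

$$\sum_{\ell=1}^r\nu_\ell\,\mathrm{KL}(w\,\|\,q+P_{\ell-1}u)\le(1+O(\eta^{1/3}))\,\Phi(w,q,u).\tag{4}$$

*Proof:* Suppose first that $\|w-w^*\|\ge\eta^{1/3}$, so that $\Phi$ is at least a constant times $\eta^{2/3}$. Moving the second argument of each divergence to $w^*$ changes it by $O(\eta)$, uniformly in $w$. Since $\sum_\ell\nu_\ell\le c$, the left side of (4) is at most

$$c\,\mathrm{KL}(w\|w^*)+O(\eta)\le D_f(w,w^*)+O(\eta)\le\Phi+O(\eta),$$

which suffices.

Otherwise each divergence equals its quadratic approximation up to a factor $1+O(\eta^{1/3})$. Put $y=w-q$. Twice the approximation of the left side is

$$\sum_\ell\nu_\ell\|y-P_{\ell-1}u\|_*^2=\sum_{k=1}^r\Big(\mu_k\,y[k]^2+(\mu_r-\mu_k)(y[k]-u[k])^2\Big).$$

Twice the approximation of $\Phi$ is

$$\Big\|y-\frac un\Big\|_H^2+\frac{n-1}{n^2}\|u\|_H^2=\sum_{k=1}^r\Big(\frac{n-1}{n}\lambda_k\,y[k]^2+\frac{\lambda_k}{n}(y[k]-u[k])^2\Big).$$

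We compare coefficients. By definition $\mu_k\le(1-1/n)\lambda_k$. If $\mu_k=c$, then $\mu_r-\mu_k=0$. If not, then $\mu_r-\mu_k\le c-(1-1/n)\lambda_k\le\lambda_k/n$, because $c\le\lambda_k$. ■

*Proof of the lower bound in Theorem 1:* Let $I_\ell^i$ be the mutual information between $x^i$ and all samples up to time $T$, conditioned on $P_{\ell-1}x^i$ and the seed. Given $\mathcal F_t$, the pairs $(x^k,Y_t^k)$ are independent across $k$. The chain rule therefore gives

$$I_\ell^i=\sum_{t\le T}I(x^i;Y_t^i\mid P_{\ell-1}x^i,\mathcal F_t)\le\sum_{t\le T}\mathbb E\,\mathrm{KL}(w_t^i\,\|\,q_t+P_{\ell-1}u_t^i).$$

The inequality holds because the second argument of the divergence is a function of the conditioning variables. Lemmas 1 and 2 now give

$$\sum_i\sum_\ell\nu_\ell I_\ell^i\le(1+O(\eta^{1/3}))R.\tag{5}$$

Lemma 1 also shows that some $t\le T$ has $\sum_i\mathbb E\|x^i-m_t^i\|^2=O(R/T)$. Gaussians maximize entropy for a given variance, so each coordinate of $x^i$ has conditional differential entropy at most $\frac12\log(R/T)+O(1)$ given $\mathcal F_t$. Its prior entropy is $\log2\rho$. Consequently

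$$I_\ell^i\ge\tfrac12(r-\ell+1)\log(T/R)-O_\eta(1).$$

Since $\frac n2\sum_\ell\nu_\ell(r-\ell+1)=\frac n2\sum_\ell\mu_\ell=C(f)$, inequality (5) becomes

$$(1+O(\eta^{1/3}))R\ge C(f)\log(T/R)-O_\eta(1).$$

Either $R\ge\log^2T$ or $\log(T/R)\ge(1-o(1))\log T$. Letting $T\to\infty$ and then $\eta\to0$ proves $\underline R(\mathcal L)\ge C(f)$. ■

For the upper bounds we fix $\varepsilon$, then $K$, and then take $\eta$ small in terms of $K$.

**Lemma 3.** *One use of the block code has expected regret at most $(c+\varepsilon)\log M+O(1)+O_M(\eta)$.*

*Proof:* We have $\mathrm{gap}(w)=f(w)-f(w^*)+O(\eta)$ uniformly, and these errors total $O_M(\eta)$. The chosen block costs $b\kappa(c+\varepsilon)\le(c+\varepsilon)\log M+O(1)$.

Fix $\kappa'$ strictly between $\kappa$ and $\mathrm{KL}(w^\circ\|w^*)$. By Chebyshev's inequality, the chosen block scores at most $\kappa'b$ with probability $O(1/b)$. For any other block the exponential of the score has mean one. So some other block scores above $\kappa'b$ with probability at most $Me^{-\kappa'b}\le e^{-(\kappa'-\kappa)b}=O(1/b)$. Spelling out the message costs $O(b)$, which contributes $O(1)$ in expectation. ■

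**Lemma 4.** *Steps 2 and 3 of Algorithm 1 have expected regret at most $(n-1)\big(\sum_{\ell\le s}\lambda_\ell\big)\log K+O(1)$.*

*Proof:* Fix the objectives and condition on the history before Step 2. The exit rule keeps every iterate $w_\tau^i$ of this step within $O(\sqrt\eta)$ of $w^*$, and hence in $\mathcal S$. Put $y_\tau^i=P_s(u^i-\hat u_\tau^i)$ and $\xi_\tau^i=P_s(e^{Y^i}-w_\tau^i)$, with $\xi^i_\tau=0$ after an exit. The update reads $(\tau+1)y^i_{\tau+1}=\tau y^i_\tau-\xi^i_\tau$. Thus, for $\tau\le\tau^*$,

$$\tau y_\tau^i=NP_su^i-X_\tau^i,\qquad X_\tau^i=\sum_{N\le\tau'<\tau}\xi_{\tau'}^i .\tag{6}$$

The $X^i$ are martingales, uncorrelated across nodes. If $v$ is the $\ell$-th basis vector, the conditional variance of $\xi_\tau^i[\ell]$ is at most $\sum_jw_\tau^i(j)v(j)^2/w^*(j)^2=1+O(\sqrt\eta)$. Therefore

$$\sum_i\mathbb E\|X_\tau^i-\bar X_\tau\|_H^2\le(1+O(\sqrt\eta))(n-1)\,\tau\sum_{\ell\le s}\lambda_\ell .$$

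By (3) and (6), while the loop runs,

$$w_\tau^i-w_D=-(X_\tau^i-\bar X_\tau)/\tau+\zeta_\tau^i,$$

where $\zeta^i_\tau$ is nonrandom and $\|\zeta_\tau^i\|=O(N\delta/\tau+\delta/K)$. Also $\mathrm{gap}(w^i_\tau)\le\frac12(1+O(\sqrt\eta))\|w^i_\tau-w_D\|_H^2$. The expected regret of round $\tau$ is thus at most

$$(1+O(\sqrt\eta))\frac{n-1}{2\tau}\sum_{\ell\le s}\lambda_\ell+O\Big(\frac N{\tau^2}+\frac{\delta^2}{K^2}\Big).$$

Summing over $N\le\tau<K^2N$ gives the claimed bound for Step 2.

Step 3 lasts $O(1+K\delta^{-1}\sum_i\|y^i_{\tau^*}\|)$ rounds, so it suffices to show $\mathbb E\|y^i_{\tau^*}\|=O(\delta/K)$. Let $X=\max_k\|X^k_{\tau^*}\|_*$. Then $\mathbb EX^2=O(K^2N)$.

Without an exit, (6) gives $\|y^i_{\tau^*}\|_*\le\delta/K^2+X/(K^2N)$, whose mean is $O(\delta/K)$. An exit forces $X\ge N\sqrt\delta/2$, and then

$$\|y^i_{\tau^*}\|_*\le\delta+X/N=O\big(X^2/(N^2\sqrt\delta)\big).$$

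This case contributes $O(K^2\delta^{3/2})$, which is $O(\delta/K)$ once $\eta\le K^{-6}$. ■

*Proof of the upper bounds in Theorem 1:* Use $\delta'=\delta/K$, and begin each stage with $\lceil\delta^{-2}\rceil$ rounds in which everyone plays $q$. These rounds cost $O(1)$. They ensure that at most $\log T/(2\log K)+2$ stages start by time $T$.

Step 1 of Algorithm 1 sends $n$ messages with $O(K^{r-s})$ values each. By Lemmas 3 and 4, a stage costs at most

$$\Big(n(r-s)(c+\varepsilon)+(n-1)\sum_{\ell\le s}\lambda_\ell\Big)\log K+O(1)\le(2C(f)+nr\varepsilon)\log K+O(1).$$

On any connected graph, a tree stage with the block code costs at most $(n-1+\gamma)r(c+\varepsilon)\log K+O(1)$. Multiply by the number of stages, and let $T\to\infty$, $\eta\to0$, $K\to\infty$ and $\varepsilon\to0$, in this order. The last inequality of the theorem follows from $\lambda_\ell\ge c$. ■

We remark that both terms of (1) matter in simple problems. For logarithmic opinion pooling, the local objectives are $\mathrm{KL}(w\|p^i)$ and $c=\lambda_\ell=1$. Exaggeration is then optimal in every direction, and

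$$C(f)=(n-1)(d-1)/2 .$$

For averaging, the local objectives are $\frac12\|w-p^i\|^2$. With $d=2$ and $w^*=(\frac12,\frac12)$ we get $\lambda_1=\frac12$ and $c=1/(4\log2)$, attained at a vertex. So two or three nodes should exaggerate, and four or more should code.

### B. Boundary optimum

**Theorem 2.** *Suppose the optimum is strictly on the boundary. On every connected graph,*

$$\frac{n\Delta}{\log(1+2/r)}\le\underline R(\mathcal L)\le\overline R(\mathcal L)\le\frac{(n-1+\gamma)\Delta}{\log(1+2/r)},$$

*and $\overline R(\mathcal H)<\infty$. The bounds for $\mathcal L$ coincide when some node is adjacent to all others.*

*Proof of the lower bound:* The optimality conditions at $w_D$ and strong convexity give

$$\mathrm{gap}(w)\ge(\Delta-O(\eta))\sum_{j\notin A}w(j)+\frac\sigma4\|w-w_D\|^2.\tag{7}$$

Put $\Lambda=\log\log T$ and fix $\varepsilon<1/4$. We may assume $R=O(\Lambda)$. Fix a node $i$, call $t$ a *pulse* if $Y_t^i\notin A$, and let $J$ count the pulses up to time $T$. By (7), the regret of node $i$ is at least $(\Delta-O(\eta))\mathbb EJ$. We will bound $J$ from below through

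$$S_t=\sum_{\text{pulses }\tau\le t}\log\tau .$$

Fix a node $k\ne i$, and let $a=\frac12\min_{j\in A}w^*(j)$. Let $p_t$ be the Euclidean projection of $w_t^k$ onto the set of distributions on $A$ whose entries on $A$ are at least $a$. This set contains $w_D$, so (7) gives

$$\mathbb E\sum_{t\le T}\big(\|p_t-w_D\|^2+\|w_t^i-p_t\|^2\big)=O(\Lambda).\tag{8}$$

Let $\pi_t$ be the mixture that puts weight $\frac12t^{-1-\varepsilon}$ on the uniform distribution on $[d]\setminus A$ and the rest on $p_t$. Define

$$Z_t=\sum_{\tau\le t}\log\frac{w^i_\tau(Y^i_\tau)}{\pi_\tau(Y^i_\tau)},\qquad U_t=\sum_{\tau\le t:\ Y^i_\tau\in A}\Big(\frac{w^i_\tau(Y^i_\tau)}{p_\tau(Y^i_\tau)}-1\Big).$$

Given the objectives and the past, the increment of $U_t$ has mean at most $\|w_t^i-p_t\|^2/a$ and second moment at most $\|w_t^i-p_t\|^2/a^2$. By (7), (8) and the inequalities of Markov and Doob, with probability $1-o(1)$ we have

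$$J\le\Lambda^2,\qquad\max_{t\le T}U_t\le\Lambda^2,\qquad\sum_{t\le T}\|p_t-w_D\|^2\le\Lambda^2.\tag{9}$$

A pulse at time $\tau$ adds at most $(1+\varepsilon)\log\tau+\log2d$ to $Z_t$. The other rounds add at most $U_t+O(1)$ in total, since $\log z\le z-1$ and the mixture weights are summable. Hence, on the event (9),

$$Z_t\le(1+\varepsilon)S_t+O(\Lambda^2)\quad\text{for all }t\le T.\tag{10}$$

Next we bound $Z_t$ from below. Condition on the seed and on all private terms except $x^i$. Let $Q$ be the law of the samples when each $Y^i_\tau$ is drawn from $\pi_\tau$ and the other nodes follow the algorithm. This law does not depend on $x^i$, and the true law of the first $t$ rounds has density $e^{Z_t}$ with respect to it.

Let $E_t$ be the event $\|t^{-1}\sum_{\tau\le t}p_\tau-w_D\|^2\le\Lambda^2/t$. It follows from (9) by Jensen's inequality. For fixed samples, (2) shows that the values of $x^i$ satisfying $E_t$ form a set of diameter $O(\Lambda/\sqrt t)$. This set has prior mass $O_\eta(\Lambda^rt^{-r/2})$. Changing measure to $Q$ and applying Fubini's theorem gives

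$$\mathbb P\big(E_t\text{ and }Z_t\le(r/2-\varepsilon)\log t\big)=O_\eta(\Lambda^rt^{-\varepsilon}).$$

Let $t_0=\lceil\exp(\Lambda^3)\rceil$. These probabilities sum to $o(1)$ over the powers of two in $[t_0/2,T]$. Combining this with (10) and the monotonicity of $S_t$, we find that with probability $1-o(1)$,

$$S_t\ge\beta\log(t+1)\quad\text{for all }t\in[t_0,T],\qquad\beta=\frac{r/2-2\varepsilon}{1+\varepsilon}.$$

On this event, each pulse after $t_0$ multiplies $S_t$ by at most $1+1/\beta$. Moreover $S_T\ge\beta\log T$, while (9) gives $S_{t_0}=O(\Lambda^5)$. Therefore

$$J\ge\frac{\Lambda-O(\log\Lambda)}{\log(1+1/\beta)}$$

with probability $1-o(1)$. Sum over $i$, and let $T\to\infty$, $\varepsilon\to0$ and $\eta\to0$. ■

*Proof of the upper bounds:* Consider the pulse code with $M=O(\delta^{\varepsilon-2})$, where $q$ has support $A$ and $\|q-w_D\|=O(\delta)$. Its regret has three parts.

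- Each attempt costs at most $\alpha(\Delta+O(\eta))+O(\alpha^2+\delta^2)$, and the expected number of attempts is at most $1/\alpha$.
- The forced pulse contributes $O((1-\alpha)^{b-1})$.
- The plays of $q$ contribute $O(Mb\delta^2)=O(\delta^{\varepsilon/2})$.

A message therefore costs at most $\Delta+o(1)$ as $\eta\to0$, uniformly over $\delta=O(\eta)$.

For $\mathcal L_\eta$, run tree stages with this code and $\delta'=\delta^{1+(2-\varepsilon)/r}$. A stage lasts at least $\delta^{-\varepsilon/2}$ rounds. So the number of stages that start by time $T$ is at most

$$\frac{\log\log T}{\log(1+(2-\varepsilon)/r)}+O(1).$$

Each stage sends $n-1+\gamma$ messages. Letting $\eta\to0$ and then $\varepsilon\to0$ gives the bound.

For $\mathcal H_\eta$ we use a Newton-type iteration. Maintain a public $q$ with support $A$ and $\|q-w_D\|\le\delta$, starting from $w^*$. Every node sends $\nabla h^i(q)$ and $\nabla^2h^i(q)$, rounded to accuracy $\delta^2$, to the whole network. These $O(\log(1/\delta))$ bits take $O(1)$ uses of the pulse code with $\varepsilon=1$ and $M=\lceil1/\delta\rceil$, relays included.

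The new $q$ minimizes $f$ plus the resulting quadratic model of $\bar h$. The model has gradient and Hessian $O(\eta)$, so the support remains $A$. Its gradient at $w_D$ has error $O(\delta^2)$, so strong convexity gives $\|q-w_D\|=O(\delta^2)\le\delta^{3/2}$. Each stage costs $O(1)$ and lasts at least $1/\delta$ rounds. Hence $R_T=O(\log\log T)$. ■

### C. Unknown reference function

**Corollary 1.** *For every connected graph and every $\varepsilon>0$, one algorithm with no reference function has the following guarantees whenever all local objectives $f^i$ are in $C^3(\mathbb R^d)$ and $f_D$ is strongly convex on $\mathcal S$.*

- *If the optimum is interior, then $\limsup_T R_T/\log T\le2C(f_D)+\varepsilon$. On the complete graph the bound is $C(f_D)+\varepsilon$.*
- *If the optimum is strictly on the boundary, with $r\geq1$, then $R_T=O(\log\log T)$, with an instance-dependent constant.*

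*Proof:* Measure functions by the $C^3$ seminorm that defines $\mathcal H_\eta$. For each $f$ of either kind, the proofs above give a radius $\eta(f)$ and an algorithm that meets the relevant bound on $\mathcal H_{\eta(f)}$, with $C(f)$ in place of $C(f_D)$ and slack $\varepsilon/2$.

The constant $C$ is continuous in $f$. Indeed, the $\lambda_\ell$ are continuous. The ratio defining $c$ is uniformly close to a Rayleigh quotient near the minimizer, and is jointly continuous away from it. So we may shrink $\eta(f)$ until the support of the optimum is constant on this ball and, in the interior case, $C$ varies by at most $\varepsilon/4$. By separability, countably many open balls with centers $f_k$ and radii $\eta(f_k)/2$ cover all functions of the two kinds.

In preliminary phase $p=1,2,\dots$, each node uses noiseless bits to send everyone a rational polynomial $g^i$ within $2^{-p}$ of $f^i$. Each bit of a self-delimiting code is flooded in $n$ rounds, so the nodes stay synchronized. They stop as soon as some $k\le p$ satisfies $\|\bar g-f_k\|+2^{-p}\le\eta(f_k)$, and they take the least such $k$. This happens after a finite time that does not depend on $T$.

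The functions $h^i=f^i-g^i+\bar g-f_k$ then belong to $\mathcal H_{\eta(f_k)}$ and satisfy $f_D=f_k+\bar h$. The nodes run the algorithm for $f_k$. ■

## V. Conclusion

When samples from the iterates are the only messages, regret must grow even though every node knows its own objective exactly. It grows like $\log T$ at an interior optimum, where the best strategy on the complete graph chooses between exaggeration and coding separately in each eigendirection. It grows like $\log\log T$ at a strict boundary optimum, where unused opinions supply a timing channel. At an interior optimum, and at a boundary optimum with linear private terms, the topology changes the leading constant by at most a factor of two.

These results are asymptotic in $T$ for fixed $n$ and $d$. They place no limit on local computation, and we have not tried to control the lower-order terms. Two constants remain undetermined: the exact one on general graphs, where relaying leads to a network coding problem, and the boundary constant for nonlinear private terms, where curvature must be communicated as well.
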